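# Deterministic Outer Iterations Cannot Accelerate Multi-Step Self-Adaptive CQ Maps beyond Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the map that solves the split feasibility problem (SFP) by taking $k$ self-adaptive gradient steps and then projecting. Projections are exact, and the $k$ steps share one relaxation parameter, which stays bounded away from zero. For every fixed $k\ge2$, we prove that no deterministic method using this map as a black box can improve the worst-case residual rate $N^{-1/2}$ by more than a power of $\log N$. The same holds for all schemes built from affine combinations, however their coefficients are chosen. The hard problems are consistent and have an affine constraint. On this class, the one-step map can be accelerated to the rate $N^{-1}$. The proof rests on a simulation theorem: several self-adaptive steps on a smooth problem can reproduce a prescribed inexact subgradient step for a norm.

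**Keywords:** split feasibility problem; CQ algorithm; self-adaptive step-size; lower complexity bound; James norm

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ non-empty closed convex sets, and $A:H_1\to H_2$ a non-zero bounded linear operator. The SFP of Censor and Elfving [1] asks for

$$x^*\in C\quad\text{with}\quad Ax^*\in Q.\tag{1}$$

We assume that its solution set $S$ is non-empty, and write

$$r(x)=\operatorname{dist}(Ax,Q),\qquad f(x)=\tfrac12r(x)^2,\qquad \nabla f(x)=A^*(I-P_Q)Ax.$$

In 2002, Byrne [2] proposed the CQ algorithm

$$x_{n+1}=P_C(x_n-\tau\nabla f(x_n)),\qquad 0<\tau<2/\|A\|^2.\tag{2}$$

In 2004, Yang [3] replaced the two sets by half-spaces. In 2012, López et al. [4] removed the need to know $\|A\|$ by using a step of Polyak's type [5]:

$$G_\rho x=x-\frac{\rho f(x)}{\|\nabla f(x)\|^2}\nabla f(x),\qquad 0<\rho<4,\tag{3}$$

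with $G_\rho x=x$ when $f(x)=0$. In 2019, Suantai et al. [6] took three such steps before each projection. With exact projections, their iteration map is the case $k=3$ of

$$T_\rho=P_C\,G_\rho^{\,k}.\tag{4}$$

They proved weak convergence of the iteration and strong convergence of a Halpern variant, and observed fewer iterations than with one step.

Iterating (4) produces a point with $r=O(N^{-1/2})$ within $N$ calls. Since $f$ is smooth and convex, adding inertia to (2), with $\tau=1/\|A\|^2$, gives $r=O(N^{-1})$ [7,8]. One would like to have multiple steps, self-adaptivity and acceleration together. Can inertia, anchoring, varying $\rho$, or any other outer device accelerate (4)?

We show that, in the following two models, the gain is at most logarithmic once $k\ge2$. Fix $k\ge2$ and a lower bound $\rho_0>0$ for the relaxation parameters.

- For each $N$, a single consistent problem, with $C$ a subspace, keeps $r$ above $N^{-1/2}$, up to logarithms, for every scheme that combines $N$ values of (4) affinely (Theorem 2).
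- The same bound holds for every deterministic black-box method. In this case $Q$ can be a polyhedron and the dimension can be $O(kN)$ (Theorem 3).
- For $k=3$ and $\rho=2$, the values used in the signal recovery experiments of [6], the residual bounds hold even with $C=H_1$.

For $k=1$ and affine $C$, the rate $N^{-1}$ is attainable. Thus a second inner step nearly squares the optimal number of calls, and the plain iteration is already a nearly optimal way to use the multi-step map.

The closest earlier lower bounds need a nonsmooth objective. This is true of the classical bound of Nemirovski and Yudin [9], the limits on accelerating inexact oracles found by Devolder et al. [10], and the bound of Goujaud et al. [11] for functions with a quadratic upper bound. Park and Ryu [12] treat arbitrary nonexpansive maps. The bounds of Ma and Chen [13] and of Ye and Liu [14] concern predetermined step-sizes without momentum. Barré et al. [15] combine Polyak-type rules with momentum using individual gradients. Here the objective is smooth, arbitrary momentum is allowed, and the oracle is the exact output of a prescribed algorithm. Our main task is to make that algorithm conceal the gradients it computes (Theorem 1).

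We borrow the chain and rotation arguments from [9], the interpolation viewpoint from [16], the quadratic variation norm from James [17], and the dyadic decomposition from the Rademacher–Menshov inequality.

## 2. Basic Concepts

We use standard facts on projections and Moreau envelopes from [18]. In particular, for $x^*\in S$,

$$\langle\nabla f(x),x-x^*\rangle\ge2f(x),\qquad \|\nabla f(x)\|\le\|A\|\,r(x).\tag{5}$$

The first inequality shows that (3) is well defined.

---

**Algorithm 1:** The general affine outer scheme.

Start from $x_0\in C$. For $n=0,\dots,N-1$, choose

$$w_n\in\operatorname{aff}\{x_0,\dots,x_n\},\qquad \rho_n\in[\rho_0,4),$$

and put $x_{n+1}=T_{\rho_n}w_n$. Return any $\bar x\in\operatorname{aff}\{x_0,\dots,x_N\}$.

---

The choices may be adaptive or random, and may use full knowledge of $A$, $C$ and $Q$.

**Remark 1.** The algorithms of [6] are stated with a half-space $Q_n$ that is held fixed during the three steps. The steps are then collinear, and each multiplies a positive violation of $Ax\in Q_n$ by $1-\rho/2$. They therefore amount to one step (3), with parameter $2-2(1-\rho/2)^3$ if $\rho\le2$ and $\rho$ otherwise. For this reason we work with the exact projection $P_Q$.

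We record two consequences of known results for comparison.

**Lemma 1.** *Let $R=\operatorname{dist}(x_0,S)$.*

*(i) For every $k\ge1$, the sequence $x_{n+1}=T_2x_n$ satisfies*

$$\operatorname{dist}(x_{n+1},S)^2\le\operatorname{dist}(x_n,S)^2-\frac{r(x_n)^2}{\|A\|^2},\qquad \min_{n<N}r(x_n)\le\frac{\|A\|R}{\sqrt N}.$$

*(ii) If $k=1$ and $C$ is affine, some instance of Algorithm 1 gives $r(\bar x)\le2\|A\|R/(N+1)$.*

**Proof.** By (5), $\|G_2x-x^*\|^2\le\|x-x^*\|^2-r(x)^2/\|A\|^2$ for $x^*\in S$. The later steps and $P_C$ do not increase the distance to $x^*$. This proves (i).

In (ii), for $w\in C$, the vector $w-T_\rho w$ is a positive multiple of the gradient of $f|_C$ at $w$. Hence Nesterov's method for $f|_C$ is an instance of Algorithm 1. It gives $f(\bar x)\le2\|A\|^2R^2/(N+1)^2$ by [8, Theorem 4.4]. $\square$

The next lemma turns a prescribed family of steps into an SFP.

**Lemma 2.** *Let $(z_i,\ell_i)_{i\in I}$ be pairs of vectors in $H_1$ with $t_i=\langle\ell_i,z_i\rangle>0$. Suppose that $\mu>0$ satisfies*

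$$\mu\|\ell_i\|\le\tfrac12,\qquad \langle\ell_j,z_i\rangle\le t_i\bigl(1-\mu^2\|\ell_i-\ell_j\|^2\bigr)\qquad(i,j\in I).\tag{6}$$

*Put $H_2=H_1\times\mathbb R$, $Az=(z,0)$, and*

$$m_i=\Bigl(\mu\ell_i,\sqrt{1-\mu^2\|\ell_i\|^2}\Bigr),\qquad Q=\{y:\langle m_i,y\rangle\le0\ \text{for all } i\}.$$

*Then $r$ and $G_\rho$ are positively homogeneous, and*

$$r(z_i)=\mu t_i,\qquad\nabla f(z_i)=\mu^2t_i\ell_i,\qquad G_\rho z_i=z_i-\frac{\rho\,t_i}{2\|\ell_i\|^2}\,\ell_i.\tag{7}$$

**Proof.** The $m_i$ are unit vectors, and $s\mapsto\sqrt{1-s^2}$ is $1$-Lipschitz on $[0,\frac12]$. Hence

$$\langle m_i,m_j\rangle=1-\tfrac12\|m_i-m_j\|^2\ge1-\mu^2\|\ell_i-\ell_j\|^2.$$

By (6), the point $b=Az_i-\mu t_im_i$ satisfies $\langle m_j,b\rangle\le0$ for all $j$, with equality for $j=i$. Thus $b\in Q$ and $m_i$ is normal to $Q$ at $b$. It follows that $b=P_QAz_i$, which gives (7). Homogeneity holds because $Q$ is a cone. $\square$

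## 3. Simulation Result

Fix $k\ge2$ and $\rho_0\in(0,4)$, and put

$$h_0=\rho_0/8,\qquad\nu=h_0^2/200.$$

From now on, $c$ denotes positive constants depending only on $k$ and $\rho_0$, and $\gamma$ denotes positive absolute constants.

Let $X$ be a finite-dimensional Hilbert space. Suppose it carries a second inner product $(x,y)=\langle Mx,y\rangle$ whose norm satisfies $|x|\le\|x\|$. Then $\|Mx\|\le|x|$. Let $\Phi$ be a norm on $X$ with unit sphere $\Sigma$, and let $B\ge1$. We impose two conditions, both with respect to the second inner product.

**(a)** The function $\frac12\Phi^2$ is $B^{-1}$-strongly convex and has a $B$-Lipschitz gradient $g$.

**(b)** The map $v:\Sigma\to X$ is $B$-Lipschitz, and

$$(v(x),y)\le\Phi(y),\qquad(v(x),x)\ge1-\nu^2\qquad(x\in\Sigma,\ y\in X).$$

Condition (b) says that $v(x)$ is an approximate subgradient of $\Phi$. The tolerance $\nu^2$ is independent of $B$ and of the dimension.

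**Theorem 1.** *Assume (a) and (b). There are a finite-dimensional space $H_1\supset X$, a closed convex cone $Q\subset H_1\times\mathbb R$ and a number $\mu\ge(cB^\gamma)^{-1}$ such that, with $Az=(z,0)$,*

$$r(x)=\mu\Phi(x)\quad(x\in X),\qquad P_XG_\rho^{\,k}x=x-\beta(x,\rho)Mv(x)\quad(x\in\Sigma,\ \rho_0\le\rho<4),\tag{8}$$

*where $\beta(x,\rho)>0$. If $k=3$ and $\rho_0=2$, another choice of $Q$ and $\mu$ gives (8) for $\rho=2$ with $P_X$ omitted.*

The first step will write a label of $x$ into auxiliary coordinates. The labels separate different starting points enough for us to prescribe the second gradient almost freely. We choose it to cancel the first gradient in $X$. The remaining steps move only the auxiliary coordinates.

**Proof.** Call a quantity *moderate* if it is at most $cB^\gamma$. By (a) and (b), for $x\in\Sigma$,

$$B^{-1/2}\le|x|\le B^{1/2},\qquad|g(x)|,|v(x)|\le B^{1/2},\qquad(g(x),x)=1,\qquad|(g(x),y)|\le\Phi(y).$$

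The objects below depend on $x\in\Sigma$ and $h=\rho/8\in[h_0,\frac12]$. A prime denotes evaluation at a second pair $(x',h')$.

*Step 1: the construction.* Put

$$D=1-\nu+\frac{\nu h^2}{16},\qquad\alpha=1-\nu-\frac{\nu h^2}{16},\qquad a=\frac{\alpha+\nu^2/D}{(v,x)}\,v-\frac{\nu^2}{D}\,g.\tag{9}$$

Then $(a,x)=\alpha$. For every $x'\in\Sigma$,

$$(a,x')\le\frac{\alpha+2\nu^2}{1-\nu^2}+2\nu^2\le\alpha+5\nu^2\le1-\frac\nu2.\tag{10}$$

In particular, $|a|\le B^{1/2}$. The vector $u=a-\alpha g$ satisfies $(u,x)=0$ and $|u|\le2B^{1/2}$.

Let $B_1=4B^2/h_0$, and let $p$ be the least odd integer with $p\ge B_1^2/\nu^4$. Let $W$ be the $p$-th Hilbert tensor power of $(X,|\cdot|)$. With $\hat x=x/|x|$, define

$$\theta=\hat x^{\otimes p},\qquad\omega=\frac{|x|}{hp}\sum_{i=1}^p\hat x^{\otimes(i-1)}\otimes u\otimes\hat x^{\otimes(p-i)},\qquad\xi=\frac{\nu h}8\theta-\omega.$$

The summands of $\omega$ are orthogonal. Hence

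$$\|\omega\|=\frac{|x||u|}{h\sqrt p}\le\nu^2,\qquad\|\xi\|\le\frac\nu4.$$

Writing $\chi=(\hat x,\hat x')$, we also have

$$\langle\theta,\theta'\rangle=\chi^p,\qquad\langle\omega,\theta'\rangle=\frac{|x|}h(u,\hat x')\chi^{p-1}.\tag{11}$$

Let $H_1=X\times X\times W\times\mathbb R^k$, where both copies of $X$ have the norm $\|\cdot\|$. Identify $X$ with the first factor, and let $o_1,\dots,o_k$ be the standard basis of the last. Put

$$\Lambda=20B^{1/2}/\nu,\qquad\Gamma=10k/(\nu h_0^k),$$

and define

$$
\begin{aligned}
\ell_1&=(Mg,\ Mg,\ -\Lambda\theta,\ -\sigma_1o_1),\\
\ell_2&=(Ma,\ -Ma,\ \Lambda\xi,\ -\sigma_2o_2),\\
\ell_j&=(0,\ 0,\ 0,\ \Lambda\Gamma^j(o_{j-1}-o_j)),\qquad3\le j\le k.
\end{aligned}\tag{12}
$$

The positive numbers $\sigma_1,\sigma_2$ are determined by $\|\ell_1\|=2\Lambda$ and $\|\ell_2\|=2\nu\Lambda$. Since $\|Mg\|,\|Ma\|\le\nu\Lambda/20$, they exist and satisfy $\sigma_1\ge\frac32\Lambda$ and $\sigma_2\ge\frac32\nu\Lambda$. It follows that

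$$\langle\ell_1',\ell_1\rangle\ge\Lambda^2,\qquad\langle\ell_1',\ell_2\rangle=-\Lambda^2\langle\theta',\xi\rangle.\tag{13}$$

Starting from $z_0=x$, set

$$t_j=\langle\ell_j,z_{j-1}\rangle,\qquad z_j=z_{j-1}-\frac{4h\,t_j}{\|\ell_j\|^2}\ell_j\qquad(1\le j\le k).\tag{14}$$

We have $t_1=1$ and $z_1=x-h\ell_1/\Lambda^2$. By (13),

$$\langle\ell_2,z_1'\rangle=(a,x')+h'\langle\xi,\theta'\rangle.\tag{15}$$

In particular, $t_2=\alpha+\nu h^2/8=D$ and $z_2=z_1-hD\ell_2/(\nu\Lambda)^2$. The later steps do not change the first factor. Thus (9) gives

$$P_Xz_k=x-\frac h{\Lambda^2}M\Bigl(g+\frac D{\nu^2}a\Bigr)=x-\frac{h(D\alpha+\nu^2)}{\nu^2\Lambda^2(v,x)}Mv.\tag{16}$$

By Lemma 2, it now suffices to verify (6) for the family of all pairs $(z_{j-1},\ell_j)$, with $1/\mu$ moderate.

*Step 2: comparison of two second steps.* Put $\vartheta=|\hat x-\hat x'|$, so that $\chi=1-\vartheta^2/2$. We claim that

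$$\Delta:=D'-\langle\ell_2,z_1'\rangle\ge\nu^2\bigl((h-h')^2+\vartheta^2\bigr).\tag{17}$$

By (9), (11) and (15),

$$\Delta=\frac\nu{16}(h-h')^2+\frac\nu8hh'(1-\chi^p)+\mathcal E,\qquad\mathcal E=\alpha-(a,x')+h'\langle\omega,\theta'\rangle.\tag{18}$$

Suppose first that $p\vartheta^2\ge2$. Since $p$ is odd, $\chi^p\le e^{-1}<\frac12$. The middle term of (18) is therefore at least $\nu h_0^2/16\ge12\nu^2$. By (10) and $\|\omega\|\le\nu^2$, we have $\mathcal E\ge-6\nu^2$. As $\vartheta\le2$, (17) follows.

Suppose next that $p\vartheta^2<2$. Then $\chi>0$, and

$$1-\chi^p\ge p\vartheta^2/4,\qquad0\le1-\chi^{p-1}\le\sqrt p\,\vartheta.$$

The middle term of (18) is at least $6\nu^2p\vartheta^2$. Since $(g,x')\le1$, we have $\alpha-(a,x')\ge-(u,x')$. Hence

$$\mathcal E\ge(u,\hat x')\Bigl(\frac{h'}h|x|\chi^{p-1}-|x'|\Bigr).$$

Here $|(u,\hat x')|=|(u,\hat x'-\hat x)|\le2B^{1/2}\vartheta$. Also, $|x|=1/\Phi(\hat x)$ gives $\bigl||x|-|x'|\bigr|\le B^{3/2}\vartheta$. Therefore

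$$
\begin{aligned}
\mathcal E&\ge-2B^{1/2}\vartheta\Bigl(\frac{B^{1/2}}{h_0}|h-h'|+B^{1/2}\sqrt p\,\vartheta+B^{3/2}\vartheta\Bigr)\\
&\ge-B_1\vartheta|h-h'|-B_1\sqrt p\,\vartheta^2\\
&\ge-\frac\nu{32}(h-h')^2-\Bigl(\frac{8B_1^2}\nu+B_1\sqrt p\Bigr)\vartheta^2.
\end{aligned}
$$

By the choice of $p$, the last bracket is at most $2\nu^2p$. Since $\nu/32\ge\nu^2$, (17) follows again.

*Step 3: comparison of steps with different indices.* We claim that

$$\langle\ell_i',z_{j-1}\rangle\le(1-\nu/2)\,t_j\qquad(i\ne j).\tag{19}$$

For $(i,j)=(2,1)$, this is (10). For $(i,j)=(1,2)$, (13) gives

$$\langle\ell_1',z_1\rangle\le1-h_0\le(1-\nu/2)D.$$

For $j\ge2$, let $y_j$ be the $o_j$-coordinate of $z_j$. Then

$$\frac h{\nu\Lambda}\le y_2=\frac{hD\sigma_2}{\nu^2\Lambda^2}\le\frac1{\nu\Lambda}.\tag{20}$$

For $j\ge3$, (14) gives

$$y_j=2hy_{j-1},\qquad t_j=\Lambda\Gamma^jy_{j-1}\ge h_0^k\Gamma^j.$$

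In particular, every $t_j$ is positive. If $i\ge3$ and $i>j$, the left side of (19) is zero.

It remains to consider $j\ge3$ and $i<j$. Every step in (14) has length at most $2/(\nu\Lambda)$. Moreover, $\langle\ell_i',z_0\rangle\le1$ and $\|\ell_i'\|\le2\Lambda\Gamma^{j-1}$. Thus

$$\langle\ell_i',z_{j-1}\rangle\le1+\frac{4k}\nu\Gamma^{j-1}\le\frac{5k}\nu\Gamma^{j-1}\le\frac{t_j}2.$$

This proves (19).

*Step 4: the choice of $\mu$.* All the norms $\|\ell_j\|$ are moderate. The maps $x\mapsto\hat x$ and $\hat x\mapsto x$ have moderate Lipschitz constants.

The maps $\ell_1$ and $\ell_2$ also have moderate Lipschitz constants in $(\hat x,h)$. Indeed, the denominators in (9) are at least $\frac12$, and telescoping a tensor product costs only the moderate factor $p$. The square roots defining $\sigma_1,\sigma_2$ are bounded below by $1$.

For two first steps, strong convexity gives

$$t_1-\langle\ell_1',z_0\rangle=1-(g',x)\ge\frac{|x-x'|^2}{2B},$$

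and $\ell_1$ does not depend on $h$. For two second steps we have (17). For $j\ge3$ we have $\ell_j=\ell_j'$. Together with (19), these facts show that

$$\|\ell_i'-\ell_j\|^2\le cB^\gamma\Bigl(1-\frac{\langle\ell_i',z_{j-1}\rangle}{t_j}\Bigr)$$

for all indices and parameters. So (6) holds with $1/\mu$ moderate. Lemma 2 now gives $r=\mu$ on $\Sigma$ and $G_\rho z_{j-1}=z_j$. By homogeneity and (16), this proves (8).

*Step 5: three steps without a projection.* Let $k=3$ and use only $h=h_0=\frac14$. Keep $\ell_1,\ell_2$, and replace $\ell_3$ by

$$\ell_3=\Lambda\zeta/\|\zeta\|,\qquad\zeta=z_2-P_Xz_2.$$

By (20), $t_3=\Lambda\|\zeta\|\ge1/(4\nu)$. By (14), $z_3=z_2-\zeta=P_Xz_2$.

We check the comparisons that have changed. Since $\|z_1-z_0\|=1/(2\Lambda)$,

$$\langle\ell_3',z_0\rangle=0,\qquad\langle\ell_3',z_1\rangle\le\tfrac12.$$

By (13), (17) and $\|z_2-z_1\|\le1/(2\nu\Lambda)$,

$$\langle\ell_1',z_2\rangle\le1+\frac1{16\nu}\le\frac{t_3}2,\qquad\langle\ell_2',z_2\rangle\le2\le\frac{t_3}2.$$

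Finally,

$$\langle\ell_3',z_2\rangle=t_3\Bigl(1-\frac{\|\ell_3-\ell_3'\|^2}{2\Lambda^2}\Bigr).$$

Thus (6) again holds with $1/\mu$ moderate, and $G_2^3x=z_3$ is given by (16). $\square$

## 4. Lower Bound Results

We need a norm whose approximate subgradients reveal one coordinate at a time. It must also be close to a Hilbert norm, so that $B$ stays small. The usual maximum norm fails the second requirement, but the James norm meets both.

Let $d=2^J$ with $J\ge2$, and let $X=\mathbb R^d$. Denote coordinates by $x(1),\dots,x(d)$, and set $x(0)=0$. For $0\le n\le d$, put

$$X_n=\{x:x(i)=0\text{ for }i>n\},\qquad E_n=\{x:x(i)=x(n)\text{ for }i>n\}.$$

**Lemma 3.** *There are $M$, $\Phi$ and $v$ satisfying $|x|\le\|x\|$, (a) and (b), with $B\le c(\log d)^6$, such that*

$$\Phi(x)\ge\tfrac12\max_i|x(i)|\quad(x\in X),\qquad Mv(x)\in X_n\quad(x\in\Sigma\cap E_n).\tag{21}$$

**Proof.** Define the seminorms

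$$\phi_n(x)=\max_{0\le i_0<\dots<i_m\le n}\Bigl(\sum_{l=1}^m\bigl(x(i_l)-x(i_{l-1})\bigr)^2\Bigr)^{1/2},\qquad\phi=\phi_d.$$

We have $\phi_n\le\phi$, with equality on $E_n$. Also, $\max_i|x(i)|\le\phi(x)\le2\|x\|$.

Let

$$q(x)=\sum_{j=0}^J\ \sum_{i=1}^{2^{J-j}}\bigl(x(i2^j)-x((i-1)2^j)\bigr)^2.$$

Each inner sum is at most $\phi(x)^2$, so $q\le(J+1)\phi^2$. Every integer interval in $(0,d]$ is a disjoint union of at most $2(J+1)$ dyadic intervals. The Cauchy–Schwarz inequality therefore gives $\phi^2\le2(J+1)q$. Define $M$ by $|x|^2=q(x)/(4(J+1))$, and put $K=3(J+1)$. Then

$$|x|\le\tfrac12\phi(x)\le\|x\|,\qquad\phi(x)\le K|x|.\tag{22}$$

Next we smooth the seminorms. Let $\varepsilon=\nu^2/7$ and $\delta=\varepsilon/K^2$, and put

$$\Phi_n(x)^2=\min_y\bigl\{\phi_n(y)^2+\delta^{-1}|x-y|^2\bigr\},\qquad\Phi(x)^2=\Phi_d(x)^2+\varepsilon|x|^2.$$

Each $\Phi_n$ is a seminorm, $\Phi$ is a norm, and $\Phi_n\le\Phi$. From $\phi_n(x)\le\phi_n(y)+K|x-y|$ and (22), we obtain

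$$\Phi_n^2\le\phi_n^2\le(1+\varepsilon)\Phi_n^2,\qquad\frac{\phi^2}{1+\varepsilon}\le\Phi^2\le(1+\varepsilon)\phi^2.\tag{23}$$

This proves the first part of (21). On $\Sigma$ it also gives $\phi\ge1-\varepsilon$ and $(1-\varepsilon)/K\le|x|\le1$.

The function $\frac12\Phi_n^2$ is a Moreau envelope. Its gradient $g_n$ for the second inner product is therefore $\delta^{-1}$-Lipschitz. Since $\Phi_n$ is a seminorm that depends only on the first $n$ coordinates,

$$(g_n(x),x)=\Phi_n(x)^2,\qquad(g_n(x),y)\le\Phi_n(x)\Phi_n(y),\qquad Mg_n(x)\in X_n.\tag{24}$$

Moreover, $\frac12\Phi^2$ is $\varepsilon$-strongly convex and has a $(\delta^{-1}+\varepsilon)$-Lipschitz gradient.

Let $s_n(x)$ be the squared $|\cdot|$-distance from $x$ to $E_n$. Put $\eta=\varepsilon^2/K^2$ and $\psi(s)=(1-s/\eta)_+^2$. For $x\in\Sigma$, define

$$\pi_n=\psi(s_n)-\psi(s_{n-1}),\qquad v(x)=\sum_{n=1}^d\pi_n(x)g_n(x).$$

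The weights are non-negative. They sum to one, because $s_0=|x|^2>\eta$ and $s_d=0$. If $x\in E_n$, then $\pi_i=0$ for $i>n$. Hence (24) gives the second part of (21), as well as $(v(x),y)\le\Phi(y)$.

If $\pi_n>0$, there is $y\in E_n$ with $|x-y|<\varepsilon/K$. Then

$$\phi_n(x)\ge\phi_n(y)-\varepsilon=\phi(y)-\varepsilon\ge\phi(x)-2\varepsilon\ge1-3\varepsilon.$$

By (23) and (24),

$$(v(x),x)\ge\frac{(1-3\varepsilon)^2}{1+\varepsilon}\ge1-7\varepsilon=1-\nu^2.$$

It remains to bound the Lipschitz constant of $v$. Take a basis $b_1,\dots,b_d$, orthonormal for the second inner product, such that $b_1,\dots,b_n$ span $E_n$. With $\lambda_n=(x,b_n)^2$, we have

$$s_n=\sum_{i>n}\lambda_i,\qquad\pi_n=\lambda_n\int_0^1|\psi'(s_n+t\lambda_n)|\,dt.$$

For $x,y\in\Sigma$, we have $\sum_n\lambda_n(x)\le1$ and $\sum_n|\lambda_n(x)-\lambda_n(y)|\le2|x-y|$. The derivative $\psi'$ is bounded by $2/\eta$ and is $2/\eta^2$-Lipschitz on $[0,\infty)$. It follows that

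$$\sum_n|\pi_n(x)-\pi_n(y)|\le8\eta^{-2}|x-y|.$$

Since $|g_n|\le\delta^{-1}$ on $\Sigma$, conditions (a) and (b) hold with $B=9/(\delta\eta^2)=9K^6/\varepsilon^5$. $\square$

**Theorem 2.** *Let $k\ge2$, $\rho_0\in(0,4)$ and $N\ge2$. There is a finite-dimensional SFP with $\|A\|=1$, $C$ a subspace, $Q$ a closed convex cone and $S=\{0\}$, together with a unit vector $x_0\in C$, such that:*

*(i) $\operatorname{dist}(x,S)\le\kappa\,r(x)$ for all $x\in C$, where $\kappa\le c\sqrt N(\log N)^\gamma$;*

*(ii) every output of Algorithm 1 lies in $C$ and satisfies*

$$\operatorname{dist}(\bar x,S)\ge\frac1{\sqrt2},\qquad r(\bar x)\ge\frac1{c\sqrt N(\log N)^\gamma}.\tag{25}$$

*If $k=3$ and all $\rho_n=2$, the second bound in (25) also holds for a problem with $C=H_1$, $\|A\|=1$ and $\operatorname{dist}(x_0,S)\le1$.*

**Proof.** Choose $d=2^J$ with $2N\le d<4N$. Apply Theorem 1 to the objects of Lemma 3, and take

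$$C=X,\qquad x_0=d^{-1/2}(1,\dots,1).$$

Then $1/\mu\le c(\log N)^\gamma$. By (8) and (21),

$$r(x)\ge\frac{\mu\|x\|}{2\sqrt d}\qquad(x\in X).\tag{26}$$

This gives $S=\{0\}$ and (i).

For $n<d$, the set $x_0+X_n$ is contained in $E_{n+1}\setminus\{0\}$. By (8), (21) and positive homogeneity,

$$T_\rho(x_0+X_n)\subset x_0+X_{n+1}\qquad(\rho_0\le\rho<4).\tag{27}$$

These are nested affine sets, so induction gives $x_n\in x_0+X_n$ and $\bar x\in x_0+X_N$. The last $d-N$ coordinates of $\bar x$ therefore equal $d^{-1/2}$. Hence $\|\bar x\|^2\ge1-N/d\ge\frac12$, and (25) follows from (26).

For the last assertion, use the second cone of Theorem 1 and put $C=H_1$. Then $0\in S$, while (26) and the case $\rho=2$ of (27) remain valid. $\square$

We now allow queries outside the affine hull. A *deterministic black-box method* on $\mathbb R^m$ makes $N$ queries $(w,\rho)\in\mathbb R^m\times[\rho_0,4)$ and returns a point $\bar x$. Each query, and the output, is an arbitrary function of the earlier answers. The answer to $(w,\rho)$ consists of

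$$T_\rho w,\qquad P_Cw,\qquad f(G_\rho^{\,j}w),\qquad\|\nabla f(G_\rho^{\,j}w)\|\qquad(0\le j<k).$$

Thus the method knows all the inner step-sizes, but it is not given the inner points or their gradients.

**Theorem 3.** *Let $k\ge2$, $\rho_0\in(0,4)$, $N\ge2$ and $m\ge(k+5)(N+1)$. For every deterministic black-box method on $\mathbb R^m$, there is an SFP with $\|A\|=1$ and $\operatorname{dist}(0,S)\le1$ on which*

$$r(\bar x)\ge\frac1{c\sqrt N(\log N)^\gamma}.$$

*Here $C$ is a subspace, and $Q$ is an intersection of at most $k(N+1)$ half-spaces. If $k=3$ and the method uses only $\rho=2$, one can take $C=\mathbb R^m$.*

**Proof.** Use the problem of Theorem 2 as a model. Treat the output as a last query $w_N$, with any permitted $\rho$. We build a linear isometry $U$ while the method runs. Before the query $w_n$, it maps $X_n\times\mathbb R^n$ into $\mathbb R^m$.

Extend $U$ to $X_n\times\mathbb R^{n+1}$ so that its range contains $w_n$. Write $w_n=U(e,y)$ with $e\in X_n$. Then extend $U$ arbitrarily to $X_{n+1}\times\mathbb R^{n+1}$. Answer with the two points

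$$U\bigl(T_\rho(x_0+e)-x_0,\ y\bigr),\qquad w_n,$$

and with the numbers that the model gives at $x_0+e$. By (27), the first point is well defined.

After the last query, keep only those pairs $(z_{j-1},\ell_j)$ from the proof of Theorem 1 that belong to the normalized query points and their parameters. There are at most $k(N+1)$ of them. Let $H'$ be the span of $X$ and the retained vectors $\ell_j$. It contains the retained points, and

$$\dim H'\le4N+k(N+1)\le m-(N+1).$$

The subfamily still satisfies (6). Lemma 2, applied in $H'$ with the same $\mu$, gives a polyhedral cone $Q'$. By (7), it produces the same steps and the same numbers at every query.

Extend $U$ to an isometry from $H'\times Y$ onto $\mathbb R^m$, where $Y=\mathbb R^{m-\dim H'}$. Define

$$Aw=(U^{-1}w,0),\qquad C=U(X\times Y),\qquad Q=\{(z,y,t):(x_0+z,t)\in Q'\}.$$

This problem gives exactly the recorded answers, so the method makes the same queries on it. The unit vector $U(-x_0,0)$ is a solution. Finally, $\bar x=U(e,y)$ with $e\in X_N$. By (7) and (21),

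$$r(\bar x)=\mu\Phi(x_0+e)\ge\frac\mu{2\sqrt d}.$$

For the last assertion, use the unconstrained model and put $C=\mathbb R^m$. $\square$

## 5. Examples and Comparisons

Algorithm 1 contains the plain iteration of (4), its Mann and Ishikawa variants, and the Halpern iteration anchored at $x_0$. It also contains inertia of any depth, Anderson mixing, and exact minimization of $f$ over the affine hull of all earlier iterates. Each may be combined with adaptive or random $\rho_n\in[\rho_0,4)$. Theorem 3 covers, in addition, other fixed anchors and viscosity terms given by a fixed contraction.

Table 1 collects Lemma 1 and Theorem 2 for $\rho_0\le2$. Its last column assumes the error bound $\operatorname{dist}(x,S)\le\kappa r(x)$ on $C$, with $\kappa$ large. The lower bound in that column follows by applying Theorem 2 with $N$ a small multiple of $\kappa^2/(\log\kappa)^{2\gamma}$.

**Table 1.** Best worst-case performance of Algorithm 1 for affine $C$, $\|A\|=1$ and $\operatorname{dist}(x_0,S)=1$.

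| Inner steps | Residual after $N$ calls | Calls to halve the distance to $S$ |
|---|---|---|
| $k=1$, upper bound | $2/(N+1)$ | $\lceil4\kappa\rceil$ |
| $k\ge2$, upper bound | $1/\sqrt N$ | $\lceil2\kappa^2\rceil$ |
| fixed $k\ge2$, lower bound | $1/(c\sqrt N(\log N)^\gamma)$ | $\kappa^2/(c(\log\kappa)^{2\gamma})$ |

**Remark 2.** The lower bounds apply to methods that use $G_\rho^k$ as a unit. A method that reads the individual gradients can run FISTA [8] and reach the rate $N^{-1}$ on the same problems. We make no claim when the inner steps have independently chosen relaxation parameters, when $\rho_n$ may be arbitrarily small, or when randomized queries leave the affine hull.

## 6. Conclusions

For fixed $k\ge2$, exact projections and a common relaxation parameter bounded away from zero, the optimal residual exponent of the self-adaptive map $P_CG_\rho^k$ is $1/2$. This holds both for affine outer schemes and for deterministic black-box methods. With one step and an affine constraint, the exponent $1$ is attainable. The reason for the difference is that a second self-adaptive step can cancel the first gradient and leave only an inexact subgradient of a norm.

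Two questions remain open here: whether the logarithmic factor is necessary, and what the optimal exponent is for the one-step map with a general convex set $C$.
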